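\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\gowers}[2]{\textsc{Gowers}\left({#1},{#2}\right)}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the inverse theorem\\ behind tolerant stabilizer testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that an $n$-qubit state $\ket{\psi}$ with $\gowers{\ket{\psi}}{3}^8\geq\gamma$ has stabilizer fidelity at least $\gamma^{62}$. A polynomial-time tolerant tester for stabilizer states follows. The quantum part of the argument consists of squaring one operator, and the rest uses only basic properties of Shannon entropy. No theorem of additive combinatorics is assumed: the case of the polynomial Freiman--Ruzsa theorem that we need is proved in about a page, by a shortened form of the argument of Gowers, Green, Manners and Tao.
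\end{abstract}

\section{Introduction}
The \emph{stabilizer fidelity} $\calF(\psi)$ of an $n$-qubit state $\ket{\psi}$ is the maximum of $|\langle\phi|\psi\rangle|^2$ over stabilizer states $\ket{\phi}$. This note concerns the following task.

\begin{problem}[Tolerant testing]\label{prob:test}
An unknown state $\ket{\psi}$ satisfies either $\calF(\psi)\geq\varepsilon_1$ or $\calF(\psi)\leq\varepsilon_2$. Using copies of $\ket{\psi}$, determine which, with success probability at least $2/3$.
\end{problem}

The testers analyzed in~\cite{GNW21,GIKL24} need $\varepsilon_1$ to be close to $1$. Arunachalam and Dutt~\cite{AD24} approached small $\varepsilon_1$ through an inverse theorem for a Gowers norm.

\paragraph{Gowers norm and inverse theorems.}
For $\ket{\psi}=\sum_{u\in\FF_2^n}\psi(u)\ket{u}$, and with $\mathcal{C}$ denoting complex conjugation, the norm in question is given by
\[
\gowers{\ket{\psi}}{3}^8=\sum_{u,h_1,h_2,h_3\in\FF_2^n}\ \prod_{\omega\in\{0,1\}^3}\mathcal{C}^{|\omega|}\psi(u+\omega\cdot h).
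\]
Arunachalam, Bravyi and Dutt~\cite{ABD24} proved that $\calF(\psi)$ is at least a fixed power of this quantity. So did Bao, van Dordrecht and Helsen~\cite{BvDH24}, and Mehraban and Tahmasbi~\cite{MT24}. All three proofs build a random set of Pauli operators and apply the Balog--Szemer\'edi--Gowers (BSG) theorem to it. They then invoke the polynomial Freiman--Ruzsa (PFR) theorem~\cite{GGMT25}, and finally convert the resulting subspace into a commuting one. The recent survey~\cite{BCDG26} follows the same route. We give a simpler proof, which also yields an explicit exponent.

\begin{theorem}\label{thm:inverse}
Let $\gamma\in[0,1]$. Every $n$-qubit state with $\gowers{\ket{\psi}}{3}^8\geq\gamma$ satisfies $\calF(\psi)\geq\gamma^{62}$.
\end{theorem}

The testing result follows in the usual way.

\begin{theorem}\label{thm:tester}
Let $0<\varepsilon_1<1$ and $\varepsilon_2\leq\varepsilon_1^{217}$. Then Problem~\ref{prob:test} can be solved with $O(\varepsilon_1^{-12}(1-\varepsilon_1)^{-2})$ copies of $\ket{\psi}$ and $O(n)$ gates per copy.
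\end{theorem}

This is $\mathsf{poly}(1/\varepsilon_1)$ copies whenever $\varepsilon_1$ is bounded away from $1$. Some dependence on $1-\varepsilon_1$ is unavoidable, because the two cases of the promise merge as $\varepsilon_1\to1$.

\section{Proof of main result}
\subsection{Notation}
Fix $\ket{\psi}$ and write $\Psi=\ket{\psi}\bra{\psi}$, $\calF=\calF(\psi)$, $N=2^n$ and $G=\FF_2^{2n}$. For $x=(a,b)\in G$, let $W_x=i^{a\cdot b}\bigotimes_j\mathsf{X}^{a_j}\mathsf{Z}^{b_j}$ be the corresponding Hermitian Pauli operator. Then $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the symplectic form on $G$. A subspace on which this form vanishes is \emph{isotropic}, and a maximal one, necessarily of size $N$, is \emph{Lagrangian}. Expand $\Psi=\frac1N\sum_x\alpha_xW_x$ with $\alpha_x=\bra{\psi}W_x\ket{\psi}$, and put
\[
f(x)=\alpha_x^2\in[0,1],\qquad f(T)=\sum_{x\in T}f(x),\qquad \eta=\frac1N\sum_{x\in G}f(x)^3 .
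\]
Purity gives $f(G)=N$, and $\eta>0$ because $f(0)=1$. The following facts are standard~\cite{GNW21,GIKL24,AD24}.

\begin{fact}\label{fact:basic}
(i) $\gowers{\ket{\psi}}{3}^8\leq\sqrt{\eta}$. \quad (ii) $\sum_{x,y}f(x)f(y)f(x+y)=N^2\eta$.

(iii) $f(R)\leq N\calF$ for every isotropic subspace $R$.
\end{fact}
\begin{proof}
(i) We have $f(a,b)=|\sum_u(-1)^{b\cdot u}\psi(u)\overline{\psi(u+a)}|^2$. Expanding $f(a,b)^2$ and summing over $a,b$ shows that $\gowers{\ket{\psi}}{3}^8=\frac1N\sum_xf(x)^2$. Now use Cauchy--Schwarz and $f(G)=N$.

(ii) We have $f(x)=\Tr(\Psi W_x\Psi W_x)=\frac1N\sum_z(-1)^{[x,z]}f(z)$. Applying this first to $f(x+y)$ and then to $f(z)$, the sum becomes $\frac1N\sum_zf(z)(Nf(z))^2=N^2\eta$.

(iii) We may enlarge $R$ to a Lagrangian subspace. The operators $W_x$, $x\in R$, then span the matrices that are diagonal in a basis of stabilizer states. The diagonal part of $\Psi$ in this basis is $\frac1N\sum_{x\in R}\alpha_xW_x$. Its entries are at most $\calF$, and its expectation in $\ket{\psi}$ is $f(R)/N$.
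\end{proof}

Logarithms are in base $2$, $H$ is Shannon entropy, and $I$ is mutual information. We identify a random variable with its law when convenient. We write $(X|Z)$ for the conditional law of $X$ given $Z$, which is a random distribution. For distributions $\mu,\nu$ on $G$ with convolution $\mu*\nu$, set
\[
d(\mu,\nu)=H(\mu*\nu)-\tfrac12H(\mu)-\tfrac12H(\nu),\qquad \delta(\mu)=d(\mu,\mu).
\]
These are the \emph{Ruzsa distance} and the \emph{doubling}. The uniform distribution on a subspace $V$ is $u_V$. If $X$ takes values in $T\subseteq G$ and $f(X)>0$ always, then Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
H(X)\leq\log f(T)+\ell(X),\qquad\text{where }\ \ell(X)=\Exp\log\frac1{f(X)}\geq0 .
\end{equation}

\subsection{Main lemmas}
The first lemma bounds the fidelity using an arbitrary subspace, commuting or not.

\begin{lemma}\label{lem:coset}
For every subspace $V\subseteq G$ and every $t\in G$, we have $f(V+t)^2\leq N|V|\,\calF$.
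\end{lemma}
\begin{proof}
Let $M=\sum_{x\in V+t}W_x^{\otimes2}$, and let $R$ be the isotropic subspace $\{z\in V:[x,z]=0\ \forall x\in V\}$. The product $W_xW_y$ is $W_{x+y}$ times a phase whose square is $(-1)^{[x,y]}=(-1)^{[x,x+y]}$. Hence
\[
M^2=\sum_{z\in V}\ \sum_{x\in V+t}(-1)^{[x,z]}\,W_z^{\otimes2}=|V|\sum_{z\in R}(-1)^{[t,z]}\,W_z^{\otimes2}.
\]
Taking expectations in $\ket{\psi}^{\otimes2}$ gives $f(V+t)^2=\langle M\rangle^2\leq\langle M^2\rangle\leq|V|f(R)\leq N|V|\,\calF$.
\end{proof}

The other two lemmas are classical. The next is the entropic BSG lemma of~\cite{Tao10} and \cite[Lemma~A.2]{GGMT25}, in characteristic $2$. We will use it twice.

\begin{lemma}\label{lem:bsg}
If $A,B,C$ are $G$-valued random variables with $A+B+C=0$, then
\[
\Exp\delta(A|C)\leq I(A:B)+I(B:C)+I(C:A).
\]
\end{lemma}
\begin{proof}
Let $(A',B')$ be a copy of $(A,B)$ that is conditionally independent of it given $C$. Put $D=A+A'=B+B'$. Then $\Exp\delta(A|C)=H(D|C)-H(A|C)\leq H(D)-H(A|C)$. By submodularity,
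\[
H(D)+H(A,B,D)\leq H(A,D)+H(B,D)=H(A,A')+H(B,B')\leq2H(A)+2H(B).
\]
Also $H(A,B,D)=H(A,A',C)=H(C)+2H(A|C)$. Any two of $A,B,C$ have the same joint entropy $J$, and $H(A|C)=J-H(C)$. So $\Exp\delta(A|C)\leq2\big(H(A)+H(B)+H(C)\big)-3J$, which is the claimed bound.
\end{proof}

The last lemma is a case of the entropic PFR theorem~\cite{GGMT25,Liao24}. The proof follows the strategy of~\cite{GGMT25}, but it minimizes over a \emph{random} distribution instead of a pair of distributions. This makes the four samples below exchangeable, so that a single entropy identity suffices.

\begin{lemma}\label{lem:pfr}
For every distribution $\mu_0$ on $G$ there is a subspace $V$ with $d(\mu_0,u_V)\leq5\,\delta(\mu_0)$.
\end{lemma}
\begin{proof}
Put $\rho(\mu)=2d(\mu_0,\mu)$. This function grows slowly under sums and under conditioning:
\begin{align}
\rho(\mu*\nu)&\leq\rho(\mu)+H(\mu*\nu)-H(\mu),\label{eq:sum}\\
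\Exp\rho(X|Z)&\leq\rho(X)+H(X)-H(X|Z).\label{eq:cond}
\end{align}
Indeed, let $X_0\sim\mu_0$ be independent of everything else. Then \eqref{eq:sum} rearranges to the data-processing inequality $I(Y:X_0+X+Y)\leq I(Y:X+Y)$ for independent $X\sim\mu$ and $Y\sim\nu$. Likewise, \eqref{eq:cond} rearranges to $H(X_0+X|Z)\leq H(X_0+X)$.

\emph{The minimizer.} For a random distribution $\mu$ on $G$, with an independent copy $\mu'$, define
\[
r(\mu)=\Exp\rho(\mu),\qquad k(\mu)=\Exp\big[H(\mu*\mu')-H(\mu)\big]\geq0 .
\]
The law of $\mu$ ranges over the Borel probability measures on a simplex. This set is weakly compact, and $r(\cdot)$ and $k(\cdot)$ are continuous on it. So we can fix $\mu$ minimizing the \emph{cost} $r(\mu)+8k(\mu)$. Write $r=r(\mu)$ and $k=k(\mu)$. Comparison with the constant $\mu_0$ gives $r\leq10\,\delta(\mu_0)$. We show that $k=0$ by comparing $\mu$ with three competitors.

Draw independent copies $\mu_1,\dots,\mu_4$ of $\mu$, and then independent samples $X_i\sim\mu_i$. All entropies below are computed for fixed $\mu_1,\dots,\mu_4$ and then averaged. Let $h_j$ be the entropy of a sum of $j$ distinct $X_i$, so that $k=h_2-h_1$. Put
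\[
A=X_1+X_3,\qquad B=X_2+X_3,\qquad C=X_1+X_2,\qquad S=X_1+X_2+X_3+X_4 .
\]

\emph{First competitor: the sum $\mu_1*\mu_2$.} We have $r(\mu_1*\mu_2)\leq r+k$ by \eqref{eq:sum}, and
\[
a:=k(\mu_1*\mu_2)=h_4-h_2 .
\]

\emph{Second competitor: the fibre $\varphi=(X_1|X_1+X_2)$.} Its mean entropy is $2h_1-h_2=h_1-k$, so $r(\varphi)\leq r+k$ by \eqref{eq:cond}. An independent copy of $\varphi$ is $\varphi'=(X_3|X_3+X_4)$, and $\varphi*\varphi'=(A|C,S)$. Therefore
\[
b:=k(\varphi)=H(A|C,S)-(2h_1-h_2).
\]

\emph{Third competitor: a fixed value of $\nu=\varphi*\varphi'$.} By \eqref{eq:sum}, $\Exp\rho(\nu)\leq r(\varphi)+b\leq r+k+b$. Since $H(A|S)=2h_2-h_4$, the formulas for $a$ and $b$ give
\[
I(A:C|S)=(2h_2-h_4)-(b+2h_1-h_2)=2k-a-b .
\]
Permuting the indices $1,2,3$ preserves the joint law of the pairs $(\mu_i,X_i)$, fixes $S$, and permutes $A,B,C$. So $I(A:B|S)$ and $I(B:C|S)$ have this same value. As $A+B+C=0$, we may apply Lemma~\ref{lem:bsg} for each value of $(\mu_1,\dots,\mu_4,S)$ and average, obtaining
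\[
\Exp\delta(\nu)\leq3(2k-a-b).
\]
Each value of $\nu$, viewed as a constant random distribution, has cost $\rho(\nu)+8\delta(\nu)$.

\emph{Comparison.} No competitor costs less than $r+8k$. The first two therefore give $a,b\geq\frac78k$. The third, after averaging over $\nu$, gives
\[
8k\leq k+b+24(2k-a-b)=49k-24a-23b\leq\tfrac{63}{8}k .
\]
Hence $k=0$.

\emph{The subspace.} The continuous nonnegative function $H(\mu*\mu')-H(\mu)$ has mean zero. It thus vanishes whenever $\mu$ and $\mu'$ lie in the support of the minimizing law, including when they coincide. Choose $\mu_*$ in this support with $\rho(\mu_*)\leq r$. For independent $X,X'\sim\mu_*$ we get $I(X':X+X')=\delta(\mu_*)=0$. So $X+x$ has the same law for all $x\in\operatorname{supp}\mu_*$, and $\mu_*$ is invariant under $V=\operatorname{span}\{x+y:x,y\in\operatorname{supp}\mu_*\}$. It is also supported on one coset of $V$, so it is a translate of $u_V$. Thus $2d(\mu_0,u_V)=\rho(\mu_*)\leq r\leq10\,\delta(\mu_0)$.
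\end{proof}

\subsection{Putting everything together}
\paragraph{Inverse theorem.}
Let $X$ be any $G$-valued random variable with $f(X)>0$ always. Take $V$ from Lemma~\ref{lem:pfr}, and let $\overline{X}$ be the coset $X+V$. Applying \eqref{eq:gibbs} within each coset, followed by Lemma~\ref{lem:coset}, gives
\[
2H(X|\overline{X})\leq\log(N|V|\,\calF)+2\ell(X).
\]
The convolution of $X$ with $u_V$ has entropy $H(\overline X)+\log|V|=H(X)-H(X|\overline{X})+\log|V|$. So
\[
H(X)+\log|V|-2H(X|\overline{X})=2d(X,u_V)\leq10\,\delta(X).
\]
Adding the last two displays cancels $\log|V|$ and leaves
\begin{equation}\label{eq:key}
\log(1/\calF)\leq n+2\ell(X)-H(X)+10\,\delta(X).
\end{equation}

It remains to choose $X$. By Fact~\ref{fact:basic}(ii), we can sample a triple $(A,B,C)$ with $A+B+C=0$ according to
\[
\Pr[(A,B,C)=(x,y,x+y)]=\frac{f(x)f(y)f(x+y)}{N^2\eta}.
\]
This triple is exchangeable. Put $L=\log(1/\eta)$ and $\ell=\ell(A)$. The formula gives $H(A,C)=2n-L+3\ell$, while \eqref{eq:gibbs} gives $H(A)=H(C)\leq n+\ell$. Therefore
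\[
H(A|C)\geq n+2\ell-L\qquad\text{and}\qquad I(A:C)\leq L-\ell\leq L .
\]
By Lemma~\ref{lem:bsg}, $\Exp\delta(A|C)\leq3L$. Now apply \eqref{eq:key} to each conditional law $(A|C)$ and average:
\[
\log(1/\calF)\leq n+2\ell-H(A|C)+10\Exp\delta(A|C)\leq L+30L .
\]
We have shown that
\begin{equation}\label{eq:eta}
\calF\geq\eta^{31}.
\end{equation}
Since $\eta\geq\gamma^2$ by Fact~\ref{fact:basic}(i), Theorem~\ref{thm:inverse} follows.\qed

\paragraph{Tolerant tester.}
We use the six-copy test of~\cite{GNW21}. The number $\eta$ is the expectation in $\ket{\psi}^{\otimes6}$ of
\[
\frac1N\sum_{x\in G}W_x^{\otimes6}=\bigotimes_{j=1}^n\tfrac12\big(\mathsf{I}^{\otimes 6}+\mathsf{X}^{\otimes6}+\mathsf{Z}^{\otimes6}-\mathsf{X}^{\otimes6}\mathsf{Z}^{\otimes6}\big),
\]
where the $j$th factor acts on the $j$th qubits of the six copies. For each $j$, measure the commuting observables $\mathsf{X}^{\otimes6}$ and $\mathsf{Z}^{\otimes6}$, with outcomes $s_j,t_j\in\{\pm1\}$. This takes $O(n)$ gates in total, and $\prod_j\frac12(1+s_j+t_j-s_jt_j)$ is a $\pm1$-valued variable with mean $\eta$.

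If $R$ is the Lagrangian subspace of a closest stabilizer state, then $\calF=\frac1N\sum_{x\in R}\pm\alpha_x\leq\eta^{1/6}$ by H\"older's inequality. So $\calF\geq\varepsilon_1$ implies $\eta\geq\varepsilon_1^6$. On the other hand, $\calF\leq\varepsilon_1^{217}$ implies $\eta\leq\varepsilon_1^7$ by \eqref{eq:eta}. By Chebyshev's inequality, the mean of $O((\varepsilon_1^6-\varepsilon_1^7)^{-2})$ repetitions separates the two cases. This proves Theorem~\ref{thm:tester}.\qed

\subsection{Discussion}
\paragraph{Comparison to earlier proofs.}
The argument is shorter than the route of~\cite{AD24,ABD24,BvDH24,BCDG26} in three places.

First, Lemma~\ref{lem:coset} replaces the Clifford normal form, the purity or Lov\'asz theta estimate, and the covering by stabilizer groups. It also treats cosets directly.

Second, the entropies of the triple $(A,B,C)$ are read off from its definition. This removes the thresholding, the random subset and its size estimates, the combinatorial BSG theorem, and the passage from entropic PFR to PFR for sets. It also loses less. By Fact~\ref{fact:basic}(ii), $\eta$ is the Bell difference sampling statistic, for which \cite{BvDH24} obtains $\calF=\Omega(\eta^{112})$, against $\calF\geq\eta^{31}$ here.

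Third, the proof of PFR in~\cite{GGMT25} uses five families of competitors, two separate mutual information estimates, and the Ruzsa triangle inequality. Lemma~\ref{lem:pfr} uses three competitors and one identity, and its only auxiliary result is Lemma~\ref{lem:bsg}, which we need anyway. A reader who takes entropic PFR as known, as the earlier proofs do, may skip the proof of Lemma~\ref{lem:pfr}. Some argument of this strength is to be expected, since the polynomial inverse theorem for bounded functions is equivalent to PFR~\cite{GT10,Lov12}.

\paragraph{Acknowledgements.}
The statement of Lemma~\ref{lem:pfr} is not new. Penalized minimization, the sum and fibre competitors, the fibring identity and the characteristic-$2$ endgame are all due to Gowers, Green, Manners and Tao~\cite{GGMT25}, and Liao~\cite{Liao24} sharpened their constants. Park~\cite[Section~6]{Park26} records the four-sample identities for weighted families of distributions, with the averaged symmetry used here. Our contribution to that lemma is only the shorter arrangement. Bounding a sum of Pauli operators through its square, as in Lemma~\ref{lem:coset}, also underlies the uncertainty relation of~\cite{BvDH24}. The idea of extracting additive structure from the sum in Fact~\ref{fact:basic}(ii) comes from~\cite{AD24}, following Samorodnitsky~\cite{Sam07}.

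\end{document}
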